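\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\att}{\mathrm{Attention}}
\newcommand{\attc}{\mathsf{AttC}}

\title{Attention with Large Entries in Deterministic Time $n^{2-\Omega(1/\log^6 d)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing Attention on $n$ tokens directly takes quadratic time. For constant head dimension $d$ and large entries, Gupta, Huang, Saha, Xu and Ye reduced this to $\tilde O(n^{2-1/d})$, and Huang and Chen reduced it further to $\tilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$. Both algorithms save $\Theta(1/d)$ in the exponent.

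Must the savings decay this quickly? We show that a polylogarithmic decay is possible. If the entry bound $B$ and the error $\varepsilon$ satisfy $B/\varepsilon\le n^\beta$, then Attention can be computed deterministically in time $O(n^{2-c/\log^6(d+\beta)})$, where $c>0$ is an absolute constant. The bound continues to hold when either $d$ or $\beta$ grows as fast as $2^{(\log n)^{1/14}}$. Lowering the power $6$ below $1$ would require a faster algorithm for Orthogonal Vectors.
\end{abstract}

\section{Introduction}

A Transformer \cite{VSP17} compares every token of its context with every other token. These comparisons take place in the Attention mechanism, and they dominate the cost of processing long contexts. We study Attention with entrywise error, as in \cite{AS23,GHSXY}.

\begin{definition}[Approximate Attention]
For $Q,K,V\in\R^{n\times d}$, the $i$-th row of $\att(Q,K,V)$ is
$\sum_j e^{Q_i\cdot K_j}V_j\big/\sum_j e^{Q_i\cdot K_j}$.
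In the problem $\attc(n,d,B,\varepsilon)$, all input entries lie in $[-B,B]$ and every output entry is required up to additive error $\varepsilon$. We assume $B\ge 1\ge\varepsilon$.
\end{definition}

Lowering the temperature of the softmax is the same as increasing $B$. When $B=o(\sqrt{\log n})$ and $d=O(\log n)$, the scaled form of Attention has an almost linear time algorithm \cite{AS23}. Gupta, Huang, Saha, Xu and Ye \cite{GHSXY} were the first to handle large $B$. Their main theorem gives time $\tilde O(n^{2-1/d}\polylog(B/\varepsilon))$ for constant $d$. Huang and Chen \cite{HC26} improved the exponent to $2-2/(\lfloor d/2\rfloor+1)$ for $d\ge2$, which matches the geometric algorithms for Maximum Inner Product.

Under the Orthogonal Vectors (OV) Hypothesis, superconstant dimension requires time $n^{2-o(1)}$ \cite{SXY26}. So the savings must vanish as $d$ grows, but this does not determine how fast.

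\begin{center}
\emph{Question: How much of the exponent can be saved in head dimension $d$ when the entries are large?}
\end{center}

Our main result replaces $1/d$ by $1/\log^6 d$ for polynomial entries and inverse polynomial error.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $d,\beta\ge1$ be constants and let $B/\varepsilon\le n^\beta$. Then a deterministic algorithm computes $\attc(n,d,B,\varepsilon)$ in time
\[
O\big(n^{2-c/\log^6(d+\beta)}\big).
\]
\end{theorem}

The algorithm has no overhead exponential in $d$, so it extends well beyond constant dimension.

\begin{theorem}\label{thm:growing}
The bound of Theorem~\ref{thm:main} also holds if one of $d,\beta$ is constant and the other is at most $2^{(\log n)^{1/14}}$.
\end{theorem}

By \cite[Theorem 1.3]{GHSXY}, the Attention gradient reduces to $O(d)$ Attention computations with polynomially related entry bound and error. Both theorems therefore carry over to the gradient, with a smaller $c$. Table~\ref{tbl} compares the bounds.

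\begin{table}[h]
\centering
\begin{tabular}{||c|c|c|c||}
\hline
$d$ & \cite{GHSXY} & \cite{HC26} & This work\\
\hline\hline
$O(1)$ & $n^{2-1/d}$ & $n^{2-2/(\lfloor d/2\rfloor+1)}$ & $n^{2-\Omega(1/\log^6 d)}$\\
$\polylog(n)$ & $n^2$ & -- & $n^{2-\Omega(1/(\log\log n)^6)}$\\
$2^{(\log n)^{1/14}}$ & $n^2$ & -- & $n^2/2^{\Omega((\log n)^{4/7})}$\\
\hline
\end{tabular}
\caption{Upper bounds for $d\ge2$ and $B/\varepsilon\le n^\beta$ with $\beta$ fixed, up to polylogarithmic factors.}
\label{tbl}
\end{table}

{\bf Limits of the Result.}
OV in dimension $d$ reduces to polylogarithmically many Attention instances of dimension $d+1$ \cite{GHSXY}. For $d=\log^2n$, the best OV bound we know of is $n^{2-\Omega(1/\log d)}$ \cite{AWY15,CW16}. Hence, unless that bound can be improved, Theorem~\ref{thm:growing} is optimal up to the power of the logarithm.

Our constant $c$ is very small, so we improve on \cite{GHSXY,HC26} only for sufficiently large $d$. Their exponents also do not depend on $B$. For constant $d$, ours is better when $\beta\le 2^{c'd^{1/6}}$ for a suitable $c'>0$, and theirs remain better for superpolynomial $B$.

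\subsection{Technical Overview}

Let $\ell=\Theta(\log(d+\beta))$. We aim to save a factor $2^{\Omega(\sigma)}$, where $\sigma\approx(\log n)/\ell^6$. As in \cite{GHSXY}, Attention reduces to sums over halfspaces. These reduce in turn to counting the pairs of integer vectors with $x_i\cdot y_j=0$.

{\bf Small Primes.}
We replace the test $x_i\cdot y_j=0$ by linear equations modulo the primes up to $O(\ell)$. Repeated Chinese remaindering would leave a loss that grows with $n$. To avoid it, we lift the entries to a number field of bounded root discriminant. The result is an entrywise product of fewer than $\ell$ Boolean matrices. Each has low rank, but each in a different characteristic.

{\bf From Low Rank to Cylinders.}
View a matrix as a function of the $2\log n$ bits of $(i,j)$. A \emph{cylinder} is a function that ignores some of these bits, possibly after a change of coordinates. Each of our matrices can be moved to a common ring at the price of a little noise. Multiplying them directly would amplify the noise by the rank, which is too much. We give a Fourier identity that rewrites a matrix of rank $2^{O(\ell^2\sigma)}$ using only $2^{\sigma/(10\ell)}$ Boolean terms. Each term is a cylinder or a product of two cylinders. With so few terms, the noise stays small through all the multiplications.

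{\bf Summing Products of Cylinders.}
It remains to sum products of $\ell$ cylinders, which is a hyperclique problem. Fischer \cite{Fis26} beats exhaustive search for every fixed number of factors, but his induction at least squares the relative savings with each new factor. We reduce $r$ factors to $O(\log r)$ factors in one step, at a loss polynomial in $r$. His theorem is then needed only for a bounded number of factors.

{\bf Outline.}
Section~\ref{sec:att} derives the main theorems from a counting theorem. Sections~\ref{sec:cyl} and~\ref{sec:mod} treat cylinders and small primes. Section~\ref{sec:int} proves the counting theorem.

\subsection{Related Work}

{\bf Attention in Low Dimension.}
The closest works are \cite{GHSXY,HC26}. The latter also reports concurrent work of Mausberg for $d\le3$. From \cite{GHSXY} we take the idea of discarding low scores and summing polynomial moments over halfspaces. Our passage from inequalities to equalities follows the bit-scaling idea used for threshold circuits \cite{HP10}.

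{\bf Recent Algebraic Algorithms.}
Alman and Vassilevska Williams \cite{AV26} showed that entries of a thin matrix product can be recovered from a subquadratic table of shared values and a few further products. Section~\ref{sec:mod} follows this shared/private pattern. It uses a different identity, built from set designs \cite{NW94} and characters in the manner of matching vector codes \cite{Efr12}.

The Hyperclique Hypothesis was refuted in \cite{Fis26,ALPPW26}, and for 3-uniform hypergraphs in \cite{CIMY26}. In Section~\ref{sec:cyl} we permute digits and correct by a symmetric term. This idea comes from the swap identity in \cite{Fis26}.

{\bf Changing the Modulus.}
We use modulus amplification \cite{BT94} and its reading as a noisy approximation \cite{BHLR19}. Controlling noise by binary expansion is borrowed from homomorphic encryption \cite{GSW13}. The use of class field towers in place of Chinese remaindering goes back to Lenstra's number field codes \cite{Len86}.

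\section{Preliminaries}

Logarithms are to base $2$, and $[E]$ is the indicator of a condition $E$. We use a word RAM with $O(\log n)$-bit words, and inputs are given in binary. We assume that $n$ is large and let $N=2^\nu$ be the least power of two with $N\ge n$. Throughout, $\ell$ is an integer with
\[
\ell_0\le\ell\le5\nu^{1/14},\qquad\text{and}\qquad \sigma=\lfloor\nu/\ell^6\rfloor.
\]
Here $\ell_0$ is an absolute constant, chosen after all other absolute constants and large enough in terms of them. Note that $\sigma=\Omega(\nu^{4/7})$ and $\ell^7=O(\nu^{1/2})$. We call a quantity \emph{small} if it is $2^{o(\sigma)}$. For example, $2^{O(\ell^7)}$ and $2^{\polylog(\nu)}$ are small.

\begin{lemma}[Set designs]\label{lem:design}
Fix an integer $t\ge1$. In time $2^{O(w)}$ one can find $2^w$ subsets of a universe of size $4^tw$, each of size $w$, whose pairwise intersections have size less than $w/t$.
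\end{lemma}
\begin{proof}
Consider words of length $w$ over $4^t$ letters. The fraction of words that agree with a given word in at least $w/t$ places is at most $2^w4^{-w}=2^{-w}$. Choose $2^w$ words greedily, and regard each as a set of (position, letter) pairs.
\end{proof}

We write $z_{-p}$ for the tuple $z$ without its $p$-th entry.

\begin{theorem}[{\cite[Theorem 2.1 and Section 2]{Fis26}}]\label{thm:fischer}
For every constant $r\ge2$ there is $\epsilon_r\in(0,1)$ such that the polynomial
$\sum_{z\in\{1,\dots,t\}^{r+1}}\prod_{p=0}^rF_p(z_{-p})$
in the entries of the arrays $F_0,\dots,F_r$ can be evaluated in time $O(t^{(1-\epsilon_r)(r+1)})$, by an arithmetic circuit that uses only $+,-,\times$.
\end{theorem}

Differentiate this circuit with respect to the entries of $F_0$, using the Baur--Strassen theorem \cite{BS83}. This computes all the sums $\sum_{z_0}\prod_{p=1}^rF_p(z_{-p})$ within the same bound, over any commutative ring.

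\section{Fast Attention from Counting Zeros}\label{sec:att}

The rest of the paper proves the following theorem. In this section we use it to compute Attention.

\begin{theorem}\label{thm:zeros}
Let $x_1,\dots,x_N,y_1,\dots,y_N$ be integer vectors of dimension at most $2^\ell$ whose entries have at most $2^\ell\nu$ bits. The numbers $|\{j:x_i\cdot y_j=0\}|$ can be computed for all $i$ in time $N^22^{-0.7\sigma}$.
\end{theorem}

\paragraph{Step 1: Sums over Halfspaces.}

\begin{lemma}\label{lem:half}
Let $x_1,\dots,x_n,y_1,\dots,y_n$ be integer vectors of dimension at most $2^{\ell/3}$ whose entries have at most $b=\lfloor2^{\ell/3}\nu\rfloor$ bits. Let $w_1,\dots,w_n$ be integers of small bit length. Then all the sums $\sum_j[x_i\cdot y_j\ge0]\,w_j$ can be computed in time $N^22^{-0.6\sigma}$.
\end{lemma}
\begin{proof}
After splitting the weights by sign and by bit, we may assume $w_j\in\{0,1\}$. Let $W=2^{\lceil\sigma/100\rceil}$. Replace each entry of each $x$ by its base-$W$ digits, all carrying its sign. Replace the corresponding entry $u$ of each $y$ by $u,Wu,W^2u,\dots$. The inner products do not change. The dimension is now $d'=O(2^{2\ell/3}\ell^6)$, we have $\|x\|_1\le Z:=d'W$, and the entries of $y$ are less than $2^{2b}$ in absolute value.

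Let $y^{(k)}$ be $y/2^k$ rounded toward zero, and let $s_k=x\cdot y^{(k)}$. Then $s_0=x\cdot y$, $s_{2b}=0$ and $|s_k-2s_{k+1}|\le Z$. If exactly one of $s_k,s_{k+1}$ is negative, both therefore lie in $[-Z,Z]$. Telescoping gives
\[
[x\cdot y\ge0]=1+\sum_{0\le k<2b}\ \sum_{|a|,|a'|\le Z}\big([a\ge0]-[a'\ge0]\big)\,[s_k=a\text{ and }s_{k+1}=a'].
\]
The last condition is equivalent to $(s_k-a)+2^{2b+1}Z(s_{k+1}-a')=0$. This has the form $(x,1)\cdot y'=0$, where $y'$ has $O(b)$-bit entries. For indices of weight $0$, and for padding, take $y'=(0,\dots,0,1)$. So $2^{0.02\sigma+o(\sigma)}$ calls to Theorem~\ref{thm:zeros} suffice.
\end{proof}

\paragraph{Step 2: Piecewise Polynomial Weights.}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:growing}]
Take $\ell=\max(\ell_0,\lceil4\log(d+\beta)\rceil)$. Truncate the inputs to $O(\beta\nu)$ bits, so that the output changes by at most $\varepsilon/4$. Let $s_{ij}=Q_i\cdot K_j$. Scale to integers and append one coordinate. Lemma~\ref{lem:half} then sums weights over the sets $\{j:s_{ij}\ge t_i\}$, for any thresholds $t_i$ with $O(\beta\nu)$ bits. Binary search, run on all rows at once, finds every $M_i=\max_js_{ij}$ with a small number of calls.

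Let $\eta=\varepsilon/(16nB)$, $\Lambda=\lceil\ln(1/\eta)\rceil$ and $W=2^{\lceil\sigma/20\rceil}$. Choose $\Delta=O(\beta\ell^6)$ with $W^{-\Delta}\le\eta/2$. We approximate each weight $e^{s_{ij}-M_i}$ within $\eta$. If $M_i-s_{ij}\ge\Lambda$, we use $0$. Otherwise $k/W\le M_i-s_{ij}<(k+1)/W$ for an integer $0\le k<\Lambda W$, and we use
\[
e^{-k/W}\sum_{0\le a<\Delta}\frac{(s_{ij}-M_i+k/W)^a}{a!},
\]
with $e^{-k/W}$ replaced by a rational within $\eta/6$ of it. Each numerator of Attention changes by at most $\varepsilon/16$. Each denominator is at least $1$ and changes by at most $\varepsilon/(16B)$. Hence each ratio changes by less than $\varepsilon/4$.

For fixed $i$ and $k$, the approximate weight is a polynomial in $K_j$ of degree less than $\Delta$. It has at most $(d+\Delta)^{\min(d,\Delta)}=2^{O(\ell^7)}$ monomials, because $d$ or $\beta$ is constant. For each $k$, we sum every monomial, and its product with every column of $V$, over the $k$-th interval of every row. Each such sum takes two calls to Lemma~\ref{lem:half}. We combine the results in exact arithmetic.

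There are $W2^{o(\sigma)}$ calls in all. The total time is $O(N^22^{-\sigma/2})=O(n^{2-1/(2\ell^6)})$, and $\ell=O(\log(d+\beta))$.
\end{proof}

\section{Summing Products of Cylinders}\label{sec:cyl}

In this section, values lie in a commutative ring and ring operations have unit cost. A function \emph{ignores} a set of bits if it does not depend on them.

\begin{definition}[Cylinder Sum]
An instance with $r$ factors consists of a set $\cI$ of bits, disjoint subsets $R_0,\dots,R_r$, and functions $F_1,\dots,F_r$ on $\{0,1\}^{\cI}$. The function $F_p$ ignores its \emph{register} $R_p$ and is given as a table on the other bits. The output is the table, indexed by the bits outside $R_0$, of the sums of $\prod_pF_p$ over all values of the bits in $R_0$. Bits outside $R_0\cup\dots\cup R_r$ are \emph{spare}.
\end{definition}

\begin{theorem}\label{thm:cyl}
There are integer constants $A_0,r_1$ with the following property. Let $r\ge r_1$ and $s\ge r^2$. Suppose that $|R_0|\ge A_0s$, every register has at least $r^{2.3}s$ bits, and at least $r^{5.5}s$ bits are spare. Then Cylinder Sum can be solved in time $2^{|\cI|-s}\poly(|\cI|)$.
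\end{theorem}

We first record a form of Yates's algorithm. A \emph{digit} is a group of $\theta$ bits.

\begin{lemma}\label{lem:yates}
Consider a domain of size $X$ with $t$ disjoint digits. Suppose we are given tables of functions, each ignoring a specified set of these digits, with $Y$ entries in total. Their sum can be tabulated with $O\big(Y+t(1+2^{-\theta})^tX\big)$ additions.
\end{lemma}
\begin{proof}
Let each digit take one extra value $*$. Add every table into a common array, placing $*$ at its ignored digits. Then, for each digit in turn, add every entry with $*$ at that digit to the $2^\theta$ entries obtained by filling it in.
\end{proof}

\subsection{From $r$ Factors to $O(\log r)$ Factors}

Put $w=\lceil1.2\log r\rceil$ and $h=4^{100}w$.

\begin{lemma}\label{lem:step}
Let $r$ exceed a suitable absolute constant, let $a\ge1$ be an integer, and let $s\ge\max(r^2,ah^4)$. Suppose every register has at least $r^{2.2}h^5a^3s$ bits and at least $r^{5.4}h^5a^3s$ bits are spare. In time $2^{|\cI|-s}\poly(|\cI|)$ we can construct at most $2^{s/h^2}$ instances with $h+1$ factors and the same $\cI$ and $R_0$. Each has at least $2as$ bits in every register and at least $2as$ spare bits. Their outputs, suitably reindexed, add up to the original output.
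\end{lemma}

\begin{proof}
Set
\[
m=\lceil4as\rceil,\qquad L=8rwm,\qquad j=\lceil s/(ah^4)\rceil,\qquad\theta=4a^2h^4.
\]

\emph{Step 1: Arranging the digits.}
By Lemma~\ref{lem:design}, choose sets $I_1,\dots,I_r\subseteq\{1,\dots,h\}$ of size $w$ with pairwise intersections of size less than $w/100$. Let $\cV_p$ be the set of vectors in $\F_2^h$ that are supported in $I_p$ and have weight at least $w/100$. These sets are disjoint and avoid $0$. By the entropy bound, a uniform vector supported in $I_p$ lies outside $\cV_p$ with probability at most $2^{-0.918w}\le r^{-1.1}$.

Let $\cV=\{0\}\cup\bigcup_p\cV_p$, so $|\cV|\le3r^{2.2}$. Starting from $\F_2^h$, quotient by a vector outside the image of $\cV+\cV$ for as long as one exists. This gives a linear map $\pi:\F_2^h\to G$ that is injective on $\cV$, with $|G|\le9r^{4.4}$.

Choose disjoint digits $z_{k,\omega}$ for $1\le k\le L$ and $\omega\in G$. If $\omega\in\pi(\cV_p)$, take the bits of $z_{k,\omega}$ from $R_p$. Take all other digits from the spare bits. Also take spare bits $\phi=(\phi_1,\dots,\phi_h)$, with each $\phi_i\in\F_2^m$. We use at most $L2^w\theta$ bits of each register and at most $L|G|\theta+hm$ spare bits. The hypotheses allow this and leave at least $2as$ spare bits untouched.

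\emph{Step 2: A group action.}
Let $\Gamma=\Gamma_1\times\dots\times\Gamma_h$, where $\Gamma_i=\F_2^m$. Given vectors $c_{k,i}\in\F_2^m$, define $v_k(\gamma)=(c_{k,i}\cdot\gamma_i)_{i\le h}\in\F_2^h$. Say that $\gamma$ has \emph{type $p$} if $\gamma_i\ne0$ exactly for $i\in I_p$. For such $\gamma$, let $f(p,\gamma)$ be the number of $k$ with $v_k(\gamma)\notin\cV_p$.

If the $c_{k,i}$ are random, then these $v_k(\gamma)$ are independent uniform vectors supported in $I_p$. Hence, for large $r$,
\[
\mathbb E\sum_{p}\ \sum_{\gamma\text{ of type }p}2^{f(p,\gamma)}\le r2^{wm}(1+r^{-1.1})^L\le2^{4wm}.
\]
Fix the vectors one $k$ at a time by conditional expectations. This takes time $2^{O(hm)}\le2^{|\cI|/2}$ and ensures
\begin{equation}\label{eq:fail}
f(p,\gamma)\le4wm=L/(2r)\qquad\text{for all $p$ and all $\gamma$ of type $p$.}
\end{equation}

Let $\gamma\in\Gamma$ act on $\{0,1\}^{\cI}$ by adding $\gamma$ to $\phi$ and permuting the digits according to
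\[
(\gamma z)_{k,\omega}=z_{k,\,\omega+\pi(v_k(\gamma))}.
\]
All other bits are fixed. This is a group action because each $v_k$ is linear. Write $F^\gamma(z)=F(\gamma z)$. The translate $F_p^\gamma$ ignores the digit $z_{k,\pi(v+v_k(\gamma))}$ for every $k$ and every $v\in\cV_p$. In particular, it ignores at least $L$ digits, and it ignores $z_{k,0}$ whenever $v_k(\gamma)\in\cV_p$.

\emph{Step 3: Decomposing the product.}
Define $\Pi_iF=\sum_{\gamma\in\Gamma_i}F^\gamma$ and $T_iF=F-\Pi_iF=-\sum_{\gamma\in\Gamma_i\setminus\{0\}}F^\gamma$. Telescoping gives $F_p=S_p+\sum_{i\in I_p}W_{p,i}$, where
\[
S_p=\Big(\prod_{i\in I_p}T_i\Big)F_p=(-1)^w\!\!\sum_{\gamma\text{ of type }p}\!\!F_p^\gamma,
\qquad
W_{p,i}=\Pi_i\Big(\prod_{i'\in I_p,\ i'<i}T_{i'}\Big)F_p.
\]
Each of these is a signed sum of at most $2^{wm}$ translates, and $W_{p,i}$ is $\Gamma_i$-invariant. Expanding $\prod_pF_p$ yields $(w+1)^r$ terms $S\,W_1\cdots W_h$. Here $S$ is a product of some of the $S_p$, and $W_i$ is a product of some of the $W_{p,i}$. Thus $W_i$ is $\Gamma_i$-invariant.

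Fix a term, and expand $S$ into at most $2^{rwm}=2^{L/8}$ signed products of translates. By \eqref{eq:fail}, each product ignores at least $L/2\ge j$ of the digits $z_{k,0}$. Group the products by the set $J$ of the first $j$ such indices $k$. This gives $S=\sum_JS_J$, where $S_J$ ignores $z_{k,0}$ for all $k\in J$.

The new instances are the products $S_JW_1\cdots W_h$. The logarithm of their number is at most
\[
r\log(w+1)+j\log(eL/j)\le r\log(w+1)+\frac{2s}{ah^4}\cdot O(h+\log a)\le\frac s{h^2}.
\]

\emph{Step 4: Finding disjoint registers.}
Fix $J$. For $k\notin J$, replace $z_{k,\omega}$ by the new coordinate $z'_{k,\omega}=z_{k,\,\omega+\pi(v_k(\phi))}$. This is an invertible change of coordinates, and each $z'_{k,\omega}$ is $\Gamma$-invariant.

Let $\Gamma_i^J$ consist of the $\gamma\in\Gamma_i$ with $v_k(\gamma)=0$ for all $k\in J$. It has dimension at least $m-j\ge3as$. In the new coordinates it acts only by translating $\phi_i$. So, after a linear change of basis in $\phi_i$, the function $W_i$ ignores $m-j$ bits of $\phi_i$. The function $S_J$ still ignores the $j\theta\ge4as$ bits of the digits $z_{k,0}$ with $k\in J$. These $h+1$ registers are disjoint. The changes of coordinates do not involve $R_0$, so they only reindex the output.

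\emph{Step 5: Running time.}
We omit $\poly(|\cI|)$ factors. Our choice of $\theta$ gives $(1+2^{-\theta})^{L|G|}\le2^s$.

By invariance, it suffices to tabulate $W_{p,i}$ on the slice $\phi_i=0$, which has size $2^{|\cI|-m}$. The tables of its translates have total size at most $2^{wm+|\cI|-L\theta}\le2^{|\cI|-m}$. Similarly, the table of $S_J$ has size $2^{|\cI|-j\theta}$, and the tables of its summands have total size at most $2^{L/8+|\cI|-L\theta/2}\le2^{|\cI|-m}$.

By Lemma~\ref{lem:yates}, each of these functions is tabulated in time $2^{|\cI|-3s}$. The same time suffices to write the tables of one instance in the new coordinates. There are at most $2^s$ instances.
\end{proof}

\subsection{The Recursion}

\begin{proof}[Proof of Theorem~\ref{thm:cyl}]
Choose $r_0$ so that for all $r\ge r_0$, Lemma~\ref{lem:step} applies and
\[
h^5\le r^{0.6},\qquad h+1\le r^{1/6},\qquad\Big(2-\frac1{h+1}\Big)\Big(1+\frac1{h^2}\Big)\le2-\frac1r.
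\]
Let $\epsilon=\min_{2\le r<r_0}\epsilon_r$ and $A=\max(12,\lceil2/\epsilon\rceil)$. We first prove a cruder claim by induction on $r\ge2$. \emph{Suppose that $s\ge r^A$, that $|R_0|\ge(2-1/r)As$, and that every register and the set of spare bits have size at least $r^As$. Then time $r2^{|\cI|-s}\poly(|\cI|)$ suffices, for a fixed polynomial.}

For $r<r_0$, select $t=\lceil s/\epsilon\rceil\le As$ bits from each of $R_0,\dots,R_r$. For every setting of the other bits, apply the differentiated circuit of Theorem~\ref{thm:fischer}. Then add over the remaining bits of $R_0$. This takes $O(2^{|\cI|-\epsilon t})$ operations.

For $r\ge r_0$, apply Lemma~\ref{lem:step} with $a=(h+1)^A$. This is allowed because $r^{5.4}h^5a^3\le r^{6+A/2}\le r^A$. The new instances satisfy the hypotheses of the claim with $h+1$ factors and $s'=(1+h^{-2})s$. There are at most $2^{s'-s}$ of them, so the claim follows.

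To prove the theorem, take $A_0=2A$ and perform the same inductive step once more. Since $a$ and $h$ are $\polylog(r)$, the hypotheses of the theorem imply those of Lemma~\ref{lem:step} for large $r$.
\end{proof}

\section{Counting Solutions Modulo Small Primes}\label{sec:mod}

We identify a pair $(i,j)$ with $\nu$ row bits and $\nu$ column bits. Let $R_0$ be the last $A_0\sigma$ column bits, and let $g=2^{A_0\sigma}$. A \emph{cell} is a set of $g$ pairs that agree outside $R_0$.

\begin{theorem}\label{thm:mod}
Let $C'\ge1$ be an absolute constant. Suppose each row $i$ has an integer vector $\xi_i$ of dimension at most $4^\ell\sigma$, and each column $j$ has at most $\sigma$ integer affine forms, all of small bit length. Call $(i,j)$ a \emph{solution} if all forms of $j$ vanish at $\xi_i$ modulo every prime $p\le C'\ell$. The number of solutions in every cell can be computed in total time $N^22^{-0.8\sigma}$.
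\end{theorem}

Let $b_p$ be the Boolean matrix of the condition modulo $p$. There are $O(\ell/\log\ell)\le\ell-2$ such primes. Let $\mu$ be the power of two in $[\ell^{3.4},2\ell^{3.4})$, and set
\[
q=4\mu,\qquad P=N^{q/2}+1,\qquad m=(2A_0+2)\sigma,\qquad\kappa=\lceil\sigma/\ell^{1.1}\rceil.
\]
We work in $\Z_P=\Z/P\Z$, where arithmetic has small cost and $q$ is invertible. The element $\zeta=N$ satisfies $\zeta^{q/2}=-1$. Hence, whenever $q\nmid f$,
\[
\sum_{0\le t<q}\zeta^{ft}=\prod_{0\le i<\log q}(1+\zeta^{f2^i})=0.
\]
So Fourier inversion and Parseval's identity on $\Z_q$ hold over $\Z_P$.

\paragraph{Step 1: Moving to a Common Ring.}

\begin{lemma}\label{lem:noise}
There is $D=2^{O(\ell^2\sigma)}$ with the following property. For each $p$ and each $\alpha\in\Z_P$, in time $N\poly(D)$ we can compute vectors $X_i,Y_j\in\Z_P^D$ such that $X_i\cdot Y_j-\alpha b_p(i,j)$ is always congruent modulo $P$ to an integer of absolute value at most $2^{1-m}P$.
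\end{lemma}
\begin{proof}
Let $\psi_0(u)=1-u$, and let $\psi_k(u)=\binom{2k-1}{k}(1-2u)(u-u^2)^k$ for $k\ge1$. As formal power series,
\[
\sum_{k\ge0}\psi_k(u)=\tfrac12\Big(1+(1-2u)\big(1-4(u-u^2)\big)^{-1/2}\Big)=1.
\]
So $\Psi=\sum_{k<m}\psi_k$ is congruent to $1$ modulo $u^m$ in $\Z[u]$. Also $\Psi(1-u)=1-\Psi(u)$. By Fermat's little theorem, every integer $f$ therefore satisfies $\Psi(f^{p-1})\equiv[p\mid f]\pmod{p^m}$. Moreover $p^k$ divides $\psi_k(f^{p-1})$.

Multiply the polynomials $\Psi(f(\xi)^{p-1})$ over the forms $f$ of a column. While doing so, discard all terms whose indices $k$ add up to $m$ or more, since their values vanish modulo $p^m$. The result has degree at most $\Delta=\lceil C'\ell\rceil(\sigma+2m)$ in $\xi$, and its values are congruent to $b_p$ modulo $p^m$. It has at most $D=\binom{4^\ell\sigma+\Delta}{\Delta}=2^{O(\ell^2\sigma)}$ monomials. Thus $b_p(i,j)\equiv X_i\cdot Y'_j\pmod{p^m}$, where $X_i$ lists the monomials in $\xi_i$, reduced to $[0,p^m)$, and $Y'_j$ lists the coefficients.

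Let $a$ be the integer nearest to $\alpha p^m/P$, and let $Y_j$ be $(Pa/p^m)Y'_j$ rounded to integers. Modulo $P$, the product $X_i\cdot Y_j$ differs from $\alpha b_p(i,j)$ by at most $P/p^m+Dp^m$. This is at most $2P/p^m$, because $Dp^{2m}\le N\le P$.
\end{proof}

\paragraph{Step 2: From Low Rank to Cylinders.}
By Lemma~\ref{lem:design}, choose sets $S_k\subseteq\{1,\dots,256q\}$ for $k\in\{0,1\}^\mu$, each of size $q$, with pairwise intersections of size less than $\mu$. Let $G=\Z_q^{256q}$, and let $\mathbf s_k\in G$ be the indicator vector of $S_k$.

\begin{lemma}\label{lem:identity}
Let $x,y:\{0,1\}^\mu\times G\to\Z_P^E$, and let $E'=\lceil E/(9\mu^2)\rceil$. There are $\Z_P^{E'}$-valued tables $U_t,\hat u_{ff'}$ determined by $x$ alone, and $V_{t'},\hat v_{ff'}$ determined by $y$ alone, such that for all $k,a,b$,
\begin{align*}
x(k,a)\cdot y(k,b)={}&q^{-2}\sum_{t,t'\in\Z_q}U_t(a+t\mathbf s_k,\,b+t'\mathbf s_k)\cdot V_{t'}(a+t\mathbf s_k,\,b+t'\mathbf s_k)\\
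&-\sum_{0\le f,f'<\mu}\hat u_{ff'}(k,a,b)\cdot\hat v_{ff'}(k,a,b).
\end{align*}
Each table entry can be computed with $2^{O(\mu)}E$ ring operations.
\end{lemma}
\begin{proof}
Call $f\in\{0,\dots,q-1\}$ \emph{low} if $f<\mu$, and \emph{high} otherwise. Pad $x$ and $y$ with zeros and cut them into $9\mu^2$ pieces $x_{ff'},y_{ff'}$ of dimension $E'$, indexed by high $f,f'$. For high $f$, let $\chi_{k,f}(a)$ be $\zeta$ raised to the sum of the coordinates of $a$ in the first $f$ elements of $S_k$. Then
\[
\chi_{k',f}(a+t\mathbf s_k)=\zeta^{t\bar f}\chi_{k',f}(a),
\]
where $\bar f=f$ if $k'=k$, and $\bar f$ is low if $k'\ne k$. Summing over all $k'$ and all high $f,f'$, define
\begin{align*}
U_t(a,b)&=\sum x_{ff'}(k',a-t\mathbf s_{k'})\,\chi_{k',f}(a)^{-1}\chi_{k',f'}(b),\\
V_{t'}(a,b)&=\sum y_{ff'}(k',b-t'\mathbf s_{k'})\,\chi_{k',f}(a)\,\chi_{k',f'}(b)^{-1}.
\end{align*}
Fix $k,a,b$, and define $\hat u,\hat v$ by the Fourier expansions in $(t,t')$:
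\[
U_t(a+t\mathbf s_k,b+t'\mathbf s_k)=\sum_{f,f'}\hat u_{ff'}\zeta^{-ft+f't'},\qquad
V_{t'}(a+t\mathbf s_k,b+t'\mathbf s_k)=\sum_{f,f'}\hat v_{ff'}\zeta^{ft-f't'}.
\]
By Parseval's identity, the first line on the right side of the claimed formula equals $\sum_{f,f'}\hat u_{ff'}\cdot\hat v_{ff'}$, taken over all frequencies.

The terms with $k'=k$ contribute only when both frequencies are high. They contribute $x_{ff'}(k,a)\chi_{k,f}(a)^{-1}\chi_{k,f'}(b)$ to $\hat u_{ff'}$, and $y_{ff'}(k,b)\chi_{k,f}(a)\chi_{k,f'}(b)^{-1}$ to $\hat v_{ff'}$. A term of $U_t$ with $k'\ne k$ depends on $t'$ only through its last character, so it contributes only when the second frequency is low. Likewise, a term of $V_{t'}$ with $k'\ne k$ contributes only when the first frequency is low.

Thus $\hat u$ vanishes on (low, high) pairs and $\hat v$ vanishes on (high, low) pairs. On (high, high) pairs the characters cancel, and the products add up to $x(k,a)\cdot y(k,b)$. The (low, low) pairs form the second line.
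\end{proof}

A \emph{block} consists of $\mu+\log|G|$ row bits and equally many column bits. Fix a \emph{pool} of $\lceil\log D\rceil+\ell\kappa$ disjoint blocks that avoid $R_0$. The pool uses $O(\ell^2\sigma\cdot\ell^{3.4}\log\ell)\le\nu/10$ bits on each side. An \emph{atom} is a Boolean matrix of one of two kinds.
\begin{itemize}
\item A \emph{product atom} is a product $uv$ of Boolean functions, where $u$ ignores the column bits outside the pool and $v$ ignores the row bits outside the pool.
\item A \emph{cylinder atom} \emph{occupies} $\kappa$ blocks. After a bijective relabelling of the values of each of these blocks, it ignores $\mu$ bits of each.
\end{itemize}

\begin{lemma}\label{lem:atoms}
Let $T=2^{\sigma/(10\ell)}$. Suppose we are given $X_i,Y_j\in\Z_P^D$ and at most $(\ell-1)\kappa$ forbidden blocks. In time $TN^22^{-\sigma}$ we can write the matrix $(X_i\cdot Y_j)$ as a $\Z_P$-linear combination of at most $T$ tabulated atoms, none of which occupies a forbidden block.
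\end{lemma}
\begin{proof}
We build a tree. A node is a function $X(\omega,i')\cdot Y(\omega,j')$, where $\omega$ lists the bits of the blocks processed so far, and $i',j'$ list the other row and column bits. The root is the given matrix.

To expand a node of dimension $E$, take a new block that is not forbidden. Write its row part as $(k,a)$ and its column part as $(k\oplus\delta,b)$. For each value of $\delta$ and of the bits outside this block, apply Lemma~\ref{lem:identity}. The lemma transforms the two sides separately, so the node becomes a sum of nodes of the following two kinds.
\begin{itemize}
\item There are $q^2$ \emph{shared} children, one for each $(t,t')$, of dimension at most $E$. After we relabel the block as $(k,\delta,a+t\mathbf s_k,b+t'\mathbf s_k)$, both tables of this child ignore $k$.
\item There is one \emph{private} child, of dimension $\mu^2E'\le E/9+\mu^2$. This is at most $E/2$ if $E\ge3\mu^2$.
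\end{itemize}
If both tables of a node ignore a bit of $\omega$, then so do the tables of its children.

We stop after $\kappa$ shared steps, or when $E<3\mu^2$. A path has length at most $\Lambda=\lceil\log D\rceil+\kappa$, so there are enough blocks. A leaf is determined by the positions and labels of its shared steps. Hence there are at most $(e\Lambda q^2/\kappa)^\kappa=2^{O(\kappa\log\ell)}$ leaves.

At a leaf with $\kappa$ shared steps, tabulate the $N^22^{-\kappa\mu}$ inner products directly. Their binary digits are cylinder atoms. At any other leaf, expand each coordinate of $X$ and of $Y$ in binary. This gives at most $3\mu^2\lceil\log P\rceil^2$ product atoms. The total number of atoms is $2^{O(\kappa\log\ell+\log\nu)}\le T$.

The tables of a node have at most $N^{1.1}D$ entries, so expanding it takes time at most $N^{1.5}$. Since $\kappa\mu\ge\ell^{2.3}\sigma\ge\log D+2\sigma$, a leaf takes time $N^22^{-2\sigma+o(\sigma)}$.
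\end{proof}

\paragraph{Step 3: Multiplying the Tests.}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
Let $\alpha=\lfloor P/(2g)\rfloor$, and let $p_1,p_2,\dots$ be the primes. We maintain an entrywise congruence
\[
\alpha\,b_{p_1}\cdots b_{p_k}\equiv\sum_\tau\alpha_\tau\Phi_\tau+\mathrm{err}\pmod P,\qquad|\mathrm{err}|\le kT^k2^{1-m}P.
\]
It has at most $T^k$ terms, and each $\Phi_\tau$ is a product of $k$ atoms that occupy disjoint sets of blocks. For $k=0$ there is a single term.

To pass to $k+1$, multiply by $b_{p_{k+1}}$. For each $\tau$, apply Lemma~\ref{lem:noise} to $\alpha_\tau b_{p_{k+1}}$. Then apply Lemma~\ref{lem:atoms}, forbidding the blocks occupied in $\Phi_\tau$. Since $b_{p_{k+1}}$ and $\Phi_\tau$ are Boolean, the old error does not grow and each $\tau$ adds at most $2^{1-m}P$.

At the end there are at most $T^\ell=2^{\sigma/10}$ terms. Fix one, and relabel all its occupied blocks. Its cylinder atoms now have disjoint registers of $\kappa\mu\ge\ell^{2.3}\sigma$ bits. Merge its product atoms into one factor $u$ and one factor $v$. Give $u$ a register of $\lceil\ell^{2.3}\sigma\rceil$ column bits and $v$ a register of as many row bits, outside the pool and outside $R_0$. Pad to exactly $\ell$ factors by constant functions with fresh registers of that size.

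More than $\nu\ge\ell^{5.5}\sigma$ bits remain spare. So Theorem~\ref{thm:cyl}, with $r=\ell$ and $s=\sigma$, computes all cell sums of this term in time $N^22^{-\sigma+o(\sigma)}$.

Now add up the terms with their coefficients. For a cell with $t\in\{0,\dots,g\}$ solutions, we obtain $\alpha t$ modulo $P$, up to an error of at most
\[
g\,\ell\,2^{\sigma/10+1-m}P\le2^{-\sigma}P/g<\alpha/2.
\]
This determines $t$. The total time is $N^22^{-0.9\sigma+o(\sigma)}$.
\end{proof}

\section{From Integers to Small Primes}\label{sec:int}

\subsection{Lifting to a Number Field}

Let $\cO$ be the ring of integers of a totally real field of degree $m$. For an element $\alpha$ with conjugates $\alpha_1,\dots,\alpha_m$, put
\[
\|\alpha\|_1=\frac1m\sum_i|\alpha_i|,\qquad\|\alpha\|_2=\Big(\frac1m\sum_i\alpha_i^2\Big)^{1/2}.
\]
Then $\|\alpha\alpha'\|_1\le\|\alpha\|_2\|\alpha'\|_2$. Suppose the discriminant is at most $\rho^m$, and let $\mathfrak a$ be an ideal of norm $H^m$. We use two facts.
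\begin{enumerate}
\item[(a)] Every nonzero $\alpha\in\mathfrak a$ has $\|\alpha\|_1\ge H$, by the AM--GM inequality. By packing, at most $(2Z+1)^m$ elements of $\mathfrak a$ have $\|\alpha\|_1\le ZH$.
\item[(b)] The lattice $\mathfrak a$ has covering radius at most $\rho H/2$ in $\|\cdot\|_2$. Indeed, its dual is a fractional ideal of norm at least $(\rho H)^{-m}$, whose nonzero vectors have Euclidean length at least $\sqrt m/(\rho H)$. By \cite{Ban93}, the Euclidean covering radius times the length of the shortest dual vector is at most $m/2$.
\end{enumerate}

\begin{lemma}\label{lem:field}
There is an absolute constant $\rho$ such that, for every power of two $m\ge2$, some totally real field of degree $m$ and discriminant at most $\rho^m$ has an unramified prime $\mathfrak p$ of degree one above $2$. In particular, $\cO/\mathfrak p^k\cong\Z_{2^k}$ for all $k$. The field, an integral basis and $\mathfrak p$ can be found in time $2^{\poly(m)}$.
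\end{lemma}
\begin{proof}
Let $\rho^2$ be a product of eight distinct primes congruent to $1$ modulo $8$. Then $2$ splits in $\mathbb Q(\rho)$. By the Golod--Shafarevich theorem, a real quadratic field with at least eight ramified primes has an infinite Hilbert $2$-class field tower \cite{Roq67}. Every finite extension of $\mathbb Q(\rho)$ inside this tower is totally real and has root discriminant $\rho$.

The decomposition group of a prime above $2$ in the tower is procyclic. It has infinite index, because a number field has no infinite unramified abelian extension. The Galois group is pro-$2$, so the decomposition group lies in an open subgroup of index $m/2$. The fixed field of that subgroup is as required.

By (b), its ring of integers has $m$ linearly independent elements with $\|\alpha\|_2\le\rho$. Some combination of them with coefficients in $\{0,\dots,m^2\}$ has distinct conjugates. Its minimal polynomial has coefficients of size $m^{O(m)}$. So we can enumerate all such polynomials and test each one, using the standard algorithms for integral bases and prime decomposition \cite{Coh93}.
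\end{proof}

\begin{lemma}\label{lem:lift}
Let $\tau:\cO\to\Z_M$ be a ring homomorphism, and let $H=M^{1/m}$. Let $W\ge2$ and $\lambda$ be integers with $W^\lambda\ge H$, and put $Z=d(\lambda+1)\rho^2W$. There are maps $\xi,\eta:\Z_M\to\cO^{\lambda+1}$ which, applied entrywise to any $x,y\in\Z^d$, satisfy
\[
\tau\big(\xi(x)\cdot\eta(y)\big)=x\cdot y\bmod M,\qquad\|\xi(x)\cdot\eta(y)\|_1\le ZH.
\]
Consequently, $M$ divides $x\cdot y$ if and only if $\xi(x)\cdot\eta(y)$ equals one of at most $(2Z+1)^m$ \emph{targets}, each with $\|\cdot\|_1\le ZH$.
\end{lemma}
\begin{proof}
The kernel of $\tau$ has norm $M$. By (b), each residue $u$ has a preimage $\alpha$ with $\|\alpha\|_2\le\rho H/2$. By (b) for the ideal $W\cO$, write $\alpha=\xi_0+W\alpha'$ with $\|\xi_0\|_2\le\rho W/2$. Then $\|\alpha'\|_2\le\|\alpha\|_2/W+\rho/2$. After $\lambda$ such steps the remainder has norm at most $3\rho/2$. This gives $\alpha=\sum_{i=0}^\lambda W^i\xi_i(u)$ with every $\|\xi_i(u)\|_2\le\rho W$.

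Let $\eta_i(u)$ be a preimage of $W^iu$ with $\|\eta_i(u)\|_2\le\rho H$. Both displayed properties follow. The targets are the attainable values in $\ker\tau$, and (a) bounds their number.
\end{proof}

For $\cO=\Z$ we take $\rho=1$. Then the maps are easy to compute, and we use all multiples of $M$ in $[-ZM,ZM]$ as targets.

In general, we tabulate the maps by closest vector computations in dimension $m$ \cite{Kan87}. We find the attainable values by forming a $d$-fold sumset, one coordinate at a time. By (a), each intermediate set has at most $(2ZH+1)^m$ elements. All of this takes time $2^{\poly(m)}(2ZH)^{O(m)}$.

\subsection{Counting Zeros}

\begin{lemma}\label{lem:cong}
Let $C_1$ be an absolute constant, and let $M\le2^{C_1\sigma}$. For vectors as in Theorem~\ref{thm:zeros}, the number of pairs with $M\mid x_i\cdot y_j$ in every cell can be computed in total time $N^22^{-0.75\sigma}$.
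\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:lift} three times and enumerate the targets. Different targets are mutually exclusive, so the counts add. Each application multiplies the dimension by a constant, so the dimension remains $O(2^\ell)$.

\emph{First lift.} Work over $\Z$ with $W=2^{\lceil\sigma/100\rceil}$ and $\lambda=\lceil100C_1\rceil$. There are $2^{\sigma/100+o(\sigma)}$ targets. Fix one and absorb it into an extra coordinate. We must now test whether an inner product of absolute value less than $2^{C_2\sigma}$ is zero, for an integer constant $C_2$.

\emph{Second lift.} Let $C=3000C_2$ and $k=\ell+\lceil\log\nu\rceil$. Choose
\[
t=\lceil C_2\sigma/(Ck)\rceil\le\sigma/(1500k)
\]
primes between $2^{Ck}$ and $2^{Ck+1}$. There are enough of them because $2^k\ge\nu$. The inner product is zero if and only if all these primes divide it.

Lift each of the $t$ congruences over $\Z$, with $W=2^k$ and $\lambda=C+1$. Each has at most $2^{3k}$ targets, so there are at most $2^{\sigma/500}$ combinations. Fix one. We now have $t$ zero tests, each on an inner product of absolute value less than $2^{2Ck}$.

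\emph{Third lift.} Let $m\ge2$ be the power of two with $2k\le m\ell<4k$, and take the field of Lemma~\ref{lem:field}. Each zero test is equivalent to a congruence modulo $2^{C\ell m}$. Lift it to $\cO$, with $H=2^{C\ell}$, $W=2^\ell$ and $\lambda=C$.

Here $2Z+1\le2^{3\ell}$, so there are at most $2^{3\ell mt}\le2^{\sigma/125}$ combinations of targets. Since $m=O(\log\nu)$ and $\ell m=O(k)$, the field, the maps and the targets of one test are found in small time. Fix a combination.

Each test now asks whether an element $\alpha\in\cO$ with $\|\alpha\|_1\le2ZH<2^{(C+3)\ell}$ is zero. Let $\Pi$ be the product of the primes up to $(C+3)\ell$, so that $\Pi\ge2^{(C+3)\ell}$. By (a), $\alpha=0$ if and only if $\alpha\in\Pi\cO$. Equivalently, the $m$ coordinates of $\alpha$ in the integral basis vanish modulo each of these primes.

These coordinates are affine forms in the coordinates of the lifted row vectors, and their coefficients depend only on the column. In all there are $mt\le\sigma$ forms in $O(2^\ell mt)\le4^\ell\sigma$ variables. So Theorem~\ref{thm:mod} applies with $C'=C+3$. We call it $2^{0.02\sigma+o(\sigma)}$ times.
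\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Call $(i,j)$ a \emph{false positive} for $M$ if $x_i\cdot y_j$ is a nonzero multiple of $M$. Let the \emph{candidates} be the first $2^{\lceil\sigma/100\rceil}$ primes, all of which are below $2^\sigma$. A nonzero inner product has small bit length, so at most a $2^{-\sigma/200}$ fraction of the candidates divide it.

Start with $M=1$. In each round, apply Lemma~\ref{lem:cong} to $\mathrm{lcm}(M,p)$ for every candidate $p$, and keep the modulus with the least total count. True zeros are counted for every modulus. By averaging, each round therefore multiplies the number of false positives by at most $2^{-\sigma/200}$. After $200(A_0+1)$ rounds, at most $N^22^{-\sigma}/g$ false positives remain.

Try every candidate once more. A cell contains a false positive for $M$ if and only if some candidate lowers its count. Recount these cells directly, which takes at most $N^22^{-\sigma}$ inner products. All other cell counts are already correct. Finally, add up the cells of each row.

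All moduli are at most $2^{C_1\sigma}$ with $C_1=200(A_0+1)+1$. We make $O(2^{\sigma/100})$ calls to Lemma~\ref{lem:cong}, so the total time is at most $N^22^{-0.7\sigma}$.
\end{proof}

\section{Conclusion}

Three questions remain. Can the savings $1/\log^6d$ be raised to $1/\log d$, matching Orthogonal Vectors? Can the exponent be made independent of $B$, as it is for the geometric algorithms? Our dependence on $B$ in constant dimension enters through the digit expansion in Lemma~\ref{lem:half}. Finally, can algebraic methods beat the geometric exponents for the head dimensions used in practice?

\end{document}
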